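# SHARP HORIZON DEPENDENCE FOR DISCOUNTED APPROXIMATE VALUE ITERATION WITH AVERAGERS IN BOREL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vega-Amaya and López-Borbón bounded the performance of approximate value iteration (AVI) with averagers by a total variation distance times the square of the horizon $H=1/(1-\alpha)$. Under their hypotheses we prove a bound with an arbitrary transport cost, which contains and sharpens theirs. We apply it to Lipschitz rewards, transition laws that are non-expansive in the $p$-Wasserstein distance with $1\le p\le2$, and mean-preserving averagers of spread $\sigma$. The AVI iterates then yield a deterministic stationary policy with loss $O(\sigma H^{1+1/p})$, while the usual greedy policy can lose order $\sigma H^2$. For every $p\ge 1$ we also find the least worst-case loss of any procedure that inspects such a model at $N$ states of $[0,1]^d$. For large $N$ it has order $N^{-1/d}H^{1+\max\{1/p,\,(d-1)/(2d)\}}$, up to a logarithmic factor when $p\ge 2d/(d-1)$. In particular, AVI with multilinear interpolation and the new policy is minimax optimal for $p\le 2$.

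*2020 Mathematics Subject Classification.* Primary: 93E20, 90C59; Secondary: 90C40, 65Y20.

*Key words and phrases.* Markov decision processes, approximate value iteration, perturbed models, Wasserstein distance, minimax bounds.

## 1. Introduction

A discounted Markov decision process with a continuum of states is usually solved by alternating the dynamic programming operator with an interpolation or aggregation operator $L$. This is the approximate value iteration (AVI) algorithm. It converges whenever $L$ is an averager, that is, integration against a transition probability (Gordon [10]). Its accuracy depends on the resolution of $L$ and on the horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. In dimension $d$, each extra factor $H$ in a first-order error bound multiplies the required number of nodes by $H^d$. This leads to three questions:

(I) How fast do the errors of an averager accumulate?

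(II) How should a policy be extracted from the iterates?

(III) Can any other procedure do better with the same number of nodes?

Vega-Amaya and López-Borbón [20] identified AVI with exact value iteration in a perturbed model; they treat the average cost case in [21]. Their main results, Theorems 4.1 and 4.2 of [20], bound the loss of the greedy policy by a stopping error plus a term of order $H\delta_R+KH^2\delta_Q$. Here $K$ bounds the reward, $\delta_R$ is the uniform error in the reward, and $\delta_Q$ is the total variation error in the transition law.

The present work compares the original and perturbed models at two *different* states, and charges a penalty for their separation. The policy is obtained from the penalized envelope of the last iterate. Theorem 4.1 gives the resulting bound under the hypotheses of [20], and the discrete penalty recovers and sharpens the bounds of that paper. Theorem 4.2 uses a penalty adapted to the dynamics. For an $\ell$-Lipschitz reward, non-expansive dynamics and a mean-preserving averager with standard deviation at most $\sigma$, it gives
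$$\|V^*-V_g\|_\infty\le\text{stopping error}+2\ell\sigma H^{3/2}.$$
No density, convexity, mixing or continuity of optimal policies is needed. Proposition 1 shows that this bound is false for the usual greedy policy. Theorem 4.3 answers (III) with matching upper and lower bounds.

The closest earlier bounds use the 1-Wasserstein distance. For non-expansive dynamics, the quantization bounds of Kara, Saldi and Yüksel [14] have order $\ell\sigma H^2$ for the value function and $\ell\sigma H^3$ for the policy. The model approximation bounds of Bozkurt et al. [4] and Zhou, Song and Yüksel [23] reduce the latter to $\ell\sigma H^2$ when the approximate value function is also $O(\ell H)$-Lipschitz. Pazis and Parr [17] reach a comparable order by Lipschitz extension of node values, which is close to our case $p=1$. We go below the exponent $2$ by assuming non-expansiveness in a Wasserstein distance of order $p>1$. This holds whenever the system equation is non-expansive in the state. Theorem 4.3 shows that for $p=1$ the exponent $2$ cannot be lowered.

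Several of our tools have well-known origins. Doubling the state variable is the method of Crandall and Lions [7], and transport costs between transition laws underlie the bisimulation metrics of Ferns, Panangaden and Precup [8]. Steering by a nearby state of high value is the extremal shift, or proximal aiming, of Krasovskii and Subbotin [15] and Clarke et al. [6]; Averboukh [1] gives a continuous-time stochastic version.

Square-root accumulation of centered errors is also familiar. It corresponds to the term $\Delta x/\sqrt{\Delta t}$ for semi-Lagrangian schemes (González and Tidball [9]; see also [18]), so the exponent $3/2$ is not new for the *value function* of those deterministic schemes. It appears in the finite-horizon value estimates of Javeed and Milz [13] as well. Zhang and Gurvich [22] analyze mean-preserving aggregation under smoothness conditions.

As for lower bounds, Saldi, Yüksel and Linder [19] show that the order $N^{-1/d}$ is optimal for quantization. Chow and Tsitsiklis [5] study complexity for models with Lipschitz densities. Belomestny [3] counts the simulator calls needed to estimate the value at one state under 1-Wasserstein non-expansiveness. In our setting a query reveals the exact data at a state, as in AVI, and the output is a policy.

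To our knowledge, the new results are the bound of order $\sigma H^{1+1/p}$, $p>1$, for stationary policies in Borel models, its separation from the greedy policy, and the minimax exponent with its transition at $p=2d/(d-1)$.

Section 2 describes the control problem. Section 3 introduces perturbed models, penalties and proximal policies. Section 4 states and proves the main results, Section 5 applies them to the inventory system of [20], and Section 6 discusses their limits.

## 2. The discounted reward criterion

For a Borel space $S$, let $M_b(S)$ and $C_b(S)$ be the bounded measurable and bounded continuous functions on $S$. Put $\operatorname{sp}(u):=\sup u-\inf u$.

Let $M=(X,A,\{A(x)\},R,Q)$ be a Markov control model with Borel state and action spaces, a Borel set $\mathbb K$ of admissible pairs, reward $R$ and transition law $Q$. Policies may be randomized and history dependent. Deterministic stationary policies are identified with the set $\mathbb F$ of measurable selectors. For $\alpha\in(0,1)$ set
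$$V_\pi(x):=E_x^\pi\sum_{t\ge0}\alpha^tR(x_t,a_t),\qquad V^*:=\sup_\pi V_\pi,\qquad \eta:=1-\alpha,\qquad H:=1/\eta .$$
The *loss* of $\pi$ is $\|V^*-V_\pi\|_\infty$. For $f\in\mathbb F$ write $R_f(x)=R(x,f(x))$, $Q_f(\cdot|x)=Q(\cdot|x,f(x))$ and $T_fu=R_f+\alpha Q_fu$. Let
$$Tu(x):=\sup_{a\in A(x)}\Big[R(x,a)+\alpha\int u(y)\,Q(dy|x,a)\Big].$$
A selector $f$ is *$u$-greedy* if $T_fu=Tu$. The next assumption combines the two alternative standing hypotheses of [20].

**Assumption 1.** We have $|R|\le K$, each $A(x)$ is non-empty and compact, and one of the following holds:

(W) $x\mapsto A(x)$ and $R$ are continuous, and $Q$ is weakly continuous on $\mathbb K$;

(S) for each $x\in X$ and $u\in M_b(X)$, the functions $R(x,\cdot)$ and $\int u(y)\,Q(dy|x,\cdot)$ are continuous.

Let $\mathcal C(X)$ be $C_b(X)$ in case (W) and $M_b(X)$ in case (S). We use the following standard result (Hernández-Lerma [12, Chapter 2]; see also [20, Section 2]).

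**Theorem 2.1.** *Under Assumption 1, $T$ is an $\alpha$-contraction of $\mathcal C(X)$ with fixed point $V^*$. Every $u\in\mathcal C(X)$ has a greedy selector, and every $V^*$-greedy selector is optimal.*

Each $T_g$ is a monotone contraction of $M_b(X)$ with fixed point $V_g$. Iterating it shows that, for $u\in M_b(X)$ and $e\in\mathbb R$,
$$T_gu\ge u-e\quad\Longrightarrow\quad V_g\ge u-He.\tag{1}$$

For a measurable cost $c\ge0$, let $\mathcal W_c(\mu,\nu)$ be the infimum of $E\,c(\xi,\zeta)$ over all couplings $\xi\sim\mu$, $\zeta\sim\nu$. The Wasserstein distance $\mathcal W_p$ is the $p$-th root of this quantity for $c(x,y)=|x-y|^p$. The following condition is not needed for Theorem 4.1.

**Assumption 2.** $X$ is a Borel subset of a separable Hilbert space. There are $p\ge1$, $\kappa\ge0$ and a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that the following holds. For each $(y,a)\in\mathbb K$ there is $b=b_{y,a}\in\mathbb F$ satisfying, for all $x\in X$,
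$$R(y,a)-R_b(x)\le\omega(|x-y|),\qquad \mathcal W_p\big(Q_b(\cdot|x),Q(\cdot|y,a)\big)\le\kappa|x-y|.\tag{2}$$

For example, suppose that $A(x)\equiv A$, that $R(\cdot,a)$ is $\ell$-Lipschitz, and that $x_{t+1}=F(x_t,a_t,w_t)$ with i.i.d. noise and $F(\cdot,a,w)$ $\kappa$-Lipschitz. Then (2) holds for every $p$, with $b\equiv a$ and $\omega(r)=\min\{\ell r,2K\}$.

## 3. Approximation operators, perturbed models and penalties

**Definition 3.1.** An *averager* is an operator $Lu(x)=\int u(y)L(dy|x)$, where $L(\cdot|\cdot)$ is a transition probability on $X$. As in [20], in case (W) we require that $L$ map $C_b(X)$ into itself. A *node set* is a Borel set $S$ with $L(S|x)=1$ for all $x$; the choice $S=X$ is always allowed.

When $X$ lies in a Hilbert space, the *spread* of $L$ is
$$\sigma_p:=\sup_x\Big(\int|y-x|^pL(dy|x)\Big)^{1/p},$$
and $L$ is *centered* if $\int y\,L(dy|x)=x$ for all $x$.

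Linear, multilinear and simplicial interpolation are centered, and so are the Bernstein operators.

The two AVI algorithms start in $\mathcal C(X)$ and iterate
$$\hat V_{n+1}=TL\hat V_n,\qquad \tilde V_{n+1}=LT\tilde V_n.$$
Both operators are $\alpha$-contractions. Their fixed points satisfy $\tilde V_*=L\hat V_*$, because $L\hat V_*$ is fixed by $LT$. Moreover, $(T\tilde V_n)$ is a run of the first algorithm, so a policy constructed from the first algorithm is also available from the second.

We treat both at once. A *perturbed model* $M'$ consists of a non-empty Borel set $S\subset X$ and, for each $f\in\mathbb F$, a reward $R'_f\in M_b(S)$ and a transition probability $Q'_f$ on $S$. Put $T'_fu=R'_f+\alpha Q'_fu$. A *value iteration step* in $M'$ consists of $U_n,U_{n+1}\in M_b(S)$ and $f_n\in\mathbb F$ with
$$U_{n+1}=T'_{f_n}U_n\ge T'_fU_n\qquad\forall f\in\mathbb F.\tag{3}$$
Its residual is $\varepsilon_n:=\alpha\operatorname{sp}(U_{n+1}-U_n)\le2\alpha\|U_{n+1}-U_n\|_\infty$. The two perturbed models of [20] are as follows.

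*The model $\hat M$.* Here $R'_f=R_f$ and $Q'_f=Q_fL$, restricted to a node set $S$. Relation (3) holds with $U_n=\hat V_n|_S$ and any $L\hat V_n$-greedy $f_n$.

*The model $\tilde M$.* Here $S=X$, $R'_f=LR_f$ and $Q'_f=LQ_f$. Relation (3) holds with $U_n=\tilde V_n$ and any $\tilde V_n$-greedy $f_n$.

**Definition 3.2.** Fix a step (3). A *penalty* is a bounded measurable function $c:X\times S\to[0,\infty)$. The associated *envelope* and *defects* are
$$\Phi(x):=\sup_{y\in S}\,[U_{n+1}(y)-c(x,y)],$$
$$\Gamma^\pm(x,a;y,f):=\pm[R(x,a)-R'_f(y)]+\alpha\,\mathcal W_c\big(Q(\cdot|x,a),Q'_f(\cdot|y)\big)-c(x,y).$$
A number $\delta$ is an *accuracy level* if, for some $f^*\in\mathbb F$ optimal in $M$ and all $x\in X$, $y\in S$,
$$\inf_{f\in\mathbb F}\Gamma^+(x,f^*(x);y,f)\le\delta,\qquad \inf_{a\in A(x)}\Gamma^-(x,a;y,f_n)\le\delta.\tag{4}$$
A policy $g\in\mathbb F$ is *proximal* if, for every $x$, some $y$ attaining the supremum in $\Phi(x)$ satisfies $\Gamma^-(x,g(x);y,f_n)\le\delta$.

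One can verify (4) without knowing $f^*$ or $f_n$, by checking it for all selectors. The next two lemmas do this under Assumption 2. Given $p,\kappa,\omega$ as in that assumption and $\tau\ge0$, define
$$\Psi(u):=\sum_{t\ge0}\alpha^t\,\omega\bigg(\Big[\kappa^{pt}u+\tau^p\sum_{j=0}^{t-1}\kappa^{pj}\Big]^{1/p}\bigg),\qquad c(x,y):=\Psi(|x-y|^p),\tag{5}$$
with $\kappa^0=1$.

**Lemma 3.3.** *For the penalty (5):*

(a) *$\Psi$ is concave and nondecreasing, and $\Phi\in C_b(X)$.*

(b) *For either choice of sign, $\Gamma^\pm(x,a;y,f)\le\delta$ whenever*
$$\pm[R(x,a)-R'_f(y)]\le\omega(|x-y|)+\delta\quad\text{and}\quad \mathcal W_p\big(Q(\cdot|x,a),Q'_f(\cdot|y)\big)^p\le\kappa^p|x-y|^p+\tau^p .$$

(c) *$\Psi(0)=\alpha\Psi(\tau^p)$. If $\omega(r)\le\ell r$ and $\alpha\kappa^p<1$, then $\Psi(\tau^p)\le\ell\tau H(1-\alpha\kappa^p)^{-1/p}$.*

*Proof.* (a) Each term of (5) is continuous, concave and nondecreasing, and the series converges uniformly. The function $r\mapsto\Psi(r^p)$ is bounded, monotone and continuous, hence uniformly continuous. So $\Phi$ is the supremum of a bounded, uniformly equicontinuous family.

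(b) Shifting the index in (5) gives
$$\Psi(u)=\omega(u^{1/p})+\alpha\Psi(\kappa^pu+\tau^p).\tag{6}$$
By Jensen's inequality and continuity, $\mathcal W_c\le\Psi(\mathcal W_p^p)$. Now apply (6) with $u=|x-y|^p$.

(c) The identity is (6) at $u=0$. Jensen's inequality for the weights $\eta\alpha^t$ gives
$$\Psi(\tau^p)\le\ell\tau\sum_t\alpha^t\Big(\sum_{j\le t}\kappa^{pj}\Big)^{1/p}\le\ell\tau H\Big(\sum_t\eta\alpha^t\sum_{j\le t}\kappa^{pj}\Big)^{1/p}=\ell\tau H\Big(\sum_j\alpha^j\kappa^{pj}\Big)^{1/p}.\qquad\square$$

Put $\gamma_1=\gamma_2=1$, and $\gamma_p=2$ for $1<p<2$.

**Lemma 3.4.** *Let $1\le p\le2$ and $\sigma_p<\infty$. If $p>1$, let $L$ be centered. Then, for all probability measures $\mu,\nu$ on $X$,*
$$\mathcal W_p(\mu,\nu L)^p\le\mathcal W_p(\mu,\nu)^p+\gamma_p\sigma_p^p.$$

*Proof.* Let $z$ be a fixed vector and $e$ a random vector, with mean zero if $p>1$. We use the von Bahr–Esseen inequality [2],
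$$E|z+e|^p\le|z|^p+\gamma_pE|e|^p .$$
It is immediate for $p=1,2$. For $1<p<2$, concavity and the parallelogram law give
$$|z+e|^p+|z-e|^p\le2(|z|^2+|e|^2)^{p/2}\le2|z|^p+2|e|^p,$$
and $E|z-e|^p\ge|z|^p$ by convexity, which proves it.

Given a coupling $(\xi,\zeta)$ of $\mu$ and $\nu$, draw $\zeta'$ from $L(\cdot|\zeta)$ conditionally on $(\xi,\zeta)$. Apply the inequality conditionally with $z=\zeta-\xi$ and $e=\zeta'-\zeta$, and take the infimum over couplings. $\square$

The last lemma is needed only for question (III). It provides node sets such that a detour through a node barely lengthens any segment. Its first step is the usual random construction of nets (compare [11]).

**Lemma 3.5.** *Let $X=[0,1]^d$, $\alpha\ge1/2$, $p\ge1$ and $p(d-1)\le2d$. Put $\Lambda=1$ if $p(d-1)<2d$, and $\Lambda=(\log H)^{2/d}$ otherwise. For each $t\in(0,1]$ there is a set $S_0\subset X$ with at most $C_0(\Lambda/t)^d$ points, where $C_0=C_0(p,d)$, such that $\rho(x,y):=\min_{s\in S_0}(|x-s|+|s-y|)$ satisfies*
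$$\rho(x,y)^p\le(1+\eta/2)|x-y|^p+(12t)^p\qquad\forall x,y\in X.\tag{7}$$

*Proof.* Constants $C$ depend only on $p$ and $d$.

*Step 1.* Let $0<2w\le r\le\sqrt d$. We construct a set $S(r,w)\subset X$ with at most $Cr^{-1}w^{1-d}\log(r/w)$ points such that every segment of length $r$ in $X$ passes within distance $w$ of one of them.

Cover $X$ by at most $Cr^{-d}$ balls $B(z,r)$, and fix one ball. A segment of length $r$ with an endpoint in it lies in $B(z,2r)$. Take a $w/2$-net of $B(z,2r)$ with at most $(Cr/w)^d$ points, and move both endpoints to nearest net points. The new segment has length at least $r/2$, and each of its points is within $w/2$ of the old segment. Its $w/2$-neighborhood lies in $B(z,3r)$ and has volume at least $rw^{d-1}/C$.

Draw $n$ independent uniform points in $B(z,3r)$. The probability that they miss one of these neighborhoods is at most
$$(Cr/w)^{2d}\exp\big(-n(w/r)^{d-1}/C\big).$$
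This is less than $1$ for some $n\le C(r/w)^{d-1}\log(r/w)$. Take a successful sample for each ball and project all the points onto $X$. Projection does not increase distances to points of $X$, so this gives $S(r,w)$.

*Step 2.* Put $r_k=2^kt$ and $w_k=2^{-kp/2}r_k/2$. Let $k_*$ be the least integer $k\ge0$ with $(1+2^{-kp})^p\le1+\eta/2$, so that $k_*+1\le C\log H$. Let $S_0$ be the union of a $t$-net of $X$ and the sets $S(r_k,w_k)$ with $0\le k\le k_*$ and $r_k\le\sqrt d$. Then
$$|S_0|\le Ct^{-d}\sum_{k\le k_*}(k+1)\,2^{k(p(d-1)/2-d)}\le C_0(\Lambda/t)^d .$$

Let $D=|x-y|$. If $D<3t$, the $t$-net gives $\rho(x,y)\le5t$. Otherwise let $k\le k_*$ be the largest index with $3r_k\le D$. Some $s\in S_0$ lies within $w_k$ of the central subsegment of $[x,y]$ of length $r_k$. The orthogonal projection of $s$ on the line through $x$ and $y$ is within $r_k$ of the midpoint. Hence it lies in $[x,y]$, at distance at least $r_k/2$ from both ends. Since $\sqrt{l^2+w^2}\le l+w^2/(2l)$,
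$$\rho(x,y)\le D+2w_k^2/r_k\le D(1+2^{-kp}).$$
If $k=k_*$, this gives (7). If $k<k_*$, then $D<6r_k$, and by convexity
$$\rho(x,y)^p\le D^p+(2^p-1)2^{-kp}(6r_k)^p\le D^p+(12t)^p.\qquad\square$$

## 4. Bounds for the approximate value iteration algorithm

We first state the results and then prove them. The first theorem applies to both $\hat M$ and $\tilde M$, with any averager.

**Theorem 4.1.** *Suppose Assumption 1 holds. Consider a step (3), a penalty $c$ with measurable envelope $\Phi$, and an accuracy level $\delta$. Put $e^+=\alpha\sup(U_{n+1}-U_n)$ and $e^-=\alpha\inf(U_{n+1}-U_n)$. Let $g\in\mathbb F$ be proximal or $\Phi$-greedy. Then, for all $x\in X$ and $y\in S$:*

(a) $V^*(x)\le U_{n+1}(y)+c(x,y)+H(\delta+e^+)$;

(b) $V_g(x)\ge U_{n+1}(y)-c(x,y)-H(\delta-e^-)$;

(c) $V^*(x)-V_g(x)\le H\varepsilon_n+2H\delta+2\inf_{s\in S}c(x,s)$.

To compare with [20], let $M'$ be $\hat M$ with $S=X$, or $\tilde M$. Let $\mathbb F_0\subset\mathbb F$ contain $f_n$ and an optimal policy for $M$, and put
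$$\delta_R:=\sup_{f\in\mathbb F_0}\|R_f-R'_f\|_\infty,\qquad \delta_Q:=\sup_{f\in\mathbb F_0,\ x\in X}\|Q_f(\cdot|x)-Q'_f(\cdot|x)\|_{TV}.$$
The total variation distance is normalized to take values in $[0,2]$. For $\hat M$ we have $\delta_R=0$.

**Corollary 1.** *Suppose Assumption 1 holds, and let $\lambda=(2K-\delta_R)/(\eta+\alpha\delta_Q/2)$. If $g$ is greedy for $\max\{U_{n+1},\,\sup U_{n+1}-\lambda\}\in\mathcal C(X)$, then*
$$\|V^*-V_g\|_\infty\le H\varepsilon_n+\frac{2H\delta_R+2\alpha KH^2\delta_Q}{1+\alpha H\delta_Q/2}.\tag{8}$$
*If $\|U_0\|_\infty\le KH$, then $g=f_n$ satisfies (8) with the denominator replaced by $1$.*

The last assertion gives the performance bounds of [20, Theorems 4.1(c) and 4.2(c)], the latter with the constants used in Section 5 of that paper. The denominator in (8) is the one Lobel and Parr [16] found for the evaluation of a fixed policy. The main gain comes from the penalty (5).

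**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold with $1\le p\le2$. Let $L$ be an averager with node set $S$ and $\sigma_p<\infty$, centered if $p>1$. In the model $\hat M$, use the penalty (5) with $\tau=\gamma_p^{1/p}\sigma_p$, and put*
$$B:=\Psi(\tau^p)=\sum_{t\ge0}\alpha^t\,\omega\big(\tau(1+\kappa^p+\dots+\kappa^{pt})^{1/p}\big).$$
*Then $\delta=0$ is an accuracy level, and the following hold.*

(a) $\|V^*-\hat V_*\|_\infty\le\alpha B$ *and* $\|V^*-\tilde V_*\|_\infty\le B$.

(b) *A $\Phi$-greedy policy exists. If $S$ is finite, the policy*
$$g(x):=b_{s,f_n(s)}(x),\qquad s=s(x):=\text{the first maximizer of }\hat V_{n+1}(\cdot)-c(x,\cdot)\text{ on }S,\tag{9}$$
*is proximal.*

(c) *Every proximal or $\Phi$-greedy policy $g$ satisfies $\|V^*-V_g\|_\infty\le H\varepsilon_n+2B$. In particular, if $\omega(r)\le\ell r$ and $\alpha\kappa^p<1$, then*
$$\boxed{\ \|V^*-V_g\|_\infty\le\frac{\varepsilon_n}{1-\alpha}+\frac{2\gamma_p^{1/p}\,\ell\,\sigma_p}{(1-\alpha)(1-\alpha\kappa^p)^{1/p}}\ }\tag{10}$$

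**Remark 1.** When $b_{y,a}\equiv a$, the policy (9) copies the action stored at the node $s(x)$ and needs no further access to the model. For $p=2$ and $\kappa=1$, the last term of (10) is $2\ell\sigma_2H^{3/2}$. For every $\kappa$, dominated convergence gives $B\to0$ as $\sigma_p\to0$.

**Remark 2.** Centering cannot be dropped. On $[0,1]$ take a single action, $R(x)=x$ and next state $\min\{x+h/3,1\}$, with $1/h$ an integer. Let $L$ round to the nearest multiple of $h$. Then $\hat V_*(0)=0$, whereas $V^*(0)\sim\alpha hH^2/3$ as $h\to0$.

The change of policy cannot be avoided either, even after the algorithm has converged.

**Proposition 1.** *Let $X=[-1,1]$ and $0<\sigma\le\eta$. Let $L$ be linear interpolation on a finite grid of mesh $2\sigma$ in which $-\sigma$ and $\sigma$ are consecutive nodes, so that $\sigma_2=\sigma$. There is a deterministic model with three actions, $1$-Lipschitz rewards bounded by $2$ and non-expansive dynamics, in which every $\tilde V_*$-greedy policy has loss at least $\alpha\sigma H^2/4$.*

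We now turn to question (III). Let $\mathcal M(p,d)$ be the class of models with $X=[0,1]^d$ and a finite action set $A(x)\equiv A$ such that, for all $x,y,a$,
$$|R(x,a)-R(y,a)|\le|x-y|,\qquad\mathcal W_p\big(Q(\cdot|x,a),Q(\cdot|y,a)\big)\le|x-y|.$$
These models satisfy Assumption 1(W). They satisfy Assumption 2 with $\kappa=1$, $b_{y,a}\equiv a$ and $\omega(r)=\min\{r,\sqrt d\}$.

An *$N$-query procedure* knows $A$ and $\alpha$. It inspects at most $N$ states, which it may choose adaptively and at random. At each inspected state $s$ it learns $R(s,a)$ and $Q(\cdot|s,a)$ exactly, for all $a$. It then returns a policy, which may be randomized and history dependent. Let $\mathcal E_N$ be the infimum, over all such procedures, of the worst expected loss on $\mathcal M(p,d)$.

**Theorem 4.3.** *Let $1\le p<\infty$, $d\ge1$ and $1/2\le\alpha<1$. Put*
$$\chi:=\max\Big\{\frac1p,\frac{d-1}{2d}\Big\},\qquad\Lambda:=\begin{cases}1,&p(d-1)<2d,\\(\log H)^{2/d},&p(d-1)\ge2d.\end{cases}$$

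(a) *There is $C=C(p,d)$ such that, for every $N\ge1$,*
$$\frac{H}{3072}\min\{1,H^\chi N^{-1/d}\}\ \le\ \mathcal E_N\ \le\ CH\min\{1,\Lambda H^\chi N^{-1/d}\}.$$

(b) *Let $p\le2$ and $N\ge2^d$. Use multilinear interpolation on the uniform grid with $\lfloor N^{1/d}\rfloor^d$ nodes. Then AVI followed by (9) is an $N$-query procedure with loss at most*
$$H\varepsilon_n+6\sqrt d\,H^{1+1/p}N^{-1/d}.$$
*Run to convergence, it is therefore optimal up to a constant for all $N\ge\max\{2^d,H^{d/p}\}$.*

(c) *Let $d\ge2$. A procedure that inspects only the nodes of the uniform grid of mesh $h\le\sqrt\eta/2$ has expected loss at least $hH^{3/2}/192$ on some deterministic model in $\mathcal M(p,d)$.*

Thus for $d\ge2$ and $p>2$ the exponent $3/2$ is optimal on uniform grids, but irregular node sets can do better.

**Proof of Theorem 4.1.** Write $U=U_{n+1}$. Since $T'_fU=T'_fU_n+\alpha Q'_f(U-U_n)$, relation (3) gives
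$$T'_fU\le U+e^+\quad\forall f\in\mathbb F,\qquad T'_{f_n}U\ge U+e^-.\tag{11}$$

(a) Let $m:=\sup_{x,y}[V^*(x)-U(y)-c(x,y)]$, which is finite. Fix $x,y,f$ and put $a=f^*(x)$. Integrating $V^*(x')-U(y')\le m+c(x',y')$ against couplings gives
$$\int V^*(x')\,Q(dx'|x,a)-Q'_fU(y)\le m+\mathcal W_c\big(Q(\cdot|x,a),Q'_f(\cdot|y)\big).$$
Together with $V^*=T_{f^*}V^*$ and (11), this yields
$$V^*(x)-U(y)-c(x,y)\le\Gamma^+(x,a;y,f)+\alpha m+e^+.$$
Take the infimum over $f$ and then the supremum over $x,y$. By (4), $m\le\delta+\alpha m+e^+$, which is (a).

(b) Integrate $\Phi(x')\ge U(y')-c(x',y')$ against couplings of $Q(\cdot|x,a)$ and $Q'_{f_n}(\cdot|y)$. For all $(x,a)\in\mathbb K$ and $y\in S$ we obtain
$$\begin{aligned}R(x,a)+\alpha\int\Phi(x')\,Q(dx'|x,a)&\ge T'_{f_n}U(y)-c(x,y)-\Gamma^-(x,a;y,f_n)\\&\ge U(y)-c(x,y)+e^--\Gamma^-(x,a;y,f_n).\end{aligned}$$
If $g$ is proximal, take $a=g(x)$ and the corresponding $y$. If $g$ is $\Phi$-greedy, take the supremum over $a$, use (4), and then take the supremum over $y$. In both cases $T_g\Phi\ge\Phi-(\delta-e^-)$. By (1), $V_g\ge\Phi-H(\delta-e^-)$, which implies (b).

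(c) Subtract (b) from (a), use $e^+-e^-=\varepsilon_n$, and take the infimum over $y$. $\square$

**Proof of Corollary 1.** For any $\lambda\ge0$, take $c(x,y)=\lambda\mathbf 1_{\{x\ne y\}}$. Then $\Phi=\max\{U_{n+1},\sup U_{n+1}-\lambda\}$, and maximal coupling gives $\mathcal W_c(\mu,\nu)=\frac\lambda2\|\mu-\nu\|_{TV}$. Hence, for $f\in\mathbb F_0$,
$$\Gamma^\pm(x,f(x);y,f)\le\begin{cases}\delta_R+\alpha\lambda\delta_Q/2,&x=y,\\2K-\eta\lambda,&x\ne y.\end{cases}$$
The larger of these two numbers is an accuracy level. For the stated $\lambda$, which is nonnegative, both equal $(\eta\delta_R+\alpha K\delta_Q)/(\eta+\alpha\delta_Q/2)$. Theorem 4.1(c) gives (8).

If $\|U_0\|_\infty\le KH$, then $\|U_{n+1}\|_\infty\le KH$. With $\lambda=2KH$, the point $y=x$ attains $\Phi(x)$. So $f_n$ is proximal with $\delta=\delta_R+\alpha KH\delta_Q$, and Theorem 4.1(c) applies again. $\square$

**Proof of Theorem 4.2.** Fix $x\in X$ and $y\in S$. Combining (2), Lemma 3.4 and Lemma 3.3(b) gives
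$$\Gamma^+(x,a;y,b_{x,a})\le0\quad\forall a\in A(x),\qquad\Gamma^-\big(x,b_{y,f(y)}(x);y,f\big)\le0\quad\forall f\in\mathbb F.\tag{12}$$
Thus $\delta=0$ is an accuracy level.

(b) A $\Phi$-greedy policy exists by Lemma 3.3(a) and Theorem 2.1. For finite $S$, the map $s(\cdot)$ is measurable, so (9) defines a selector. It is proximal by (12).

(c) By concavity and monotonicity of $\Psi$,
$$\inf_{y\in S}c(x,y)\le\int c(x,y)L(dy|x)\le\Psi(\sigma_p^p)\le B.\tag{13}$$
Apply Theorem 4.1(c), and then Lemma 3.3(c) for (10).

(a) Take $S=X$ and $U_n=U_{n+1}=\hat V_*$. Theorem 4.1(a)–(b), with a $\Phi$-greedy $g$ and $V^*\ge V_g$, gives
$$|V^*(x)-\hat V_*(y)|\le c(x,y)\qquad\forall x,y\in X.$$
Setting $y=x$ gives the bound $\Psi(0)=\alpha B$. Integrating against $L(dy|x)$ and using (13) gives the bound for $\tilde V_*=L\hat V_*$. $\square$

**Proof of Proposition 1.** Let $\lambda=1/(\eta+\alpha\sigma)$, so that $\lambda\ge H/2$ and $\alpha\lambda\sigma\le1$. An action $a=\pm1$ has reward $ax-\alpha\lambda\sigma$ and moves $x$ to $a\sigma+(1-\sigma)x$. The action $0$ has reward $-\alpha\lambda\sigma/2$ and leaves $x$ unchanged.

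Put $v(x)=\lambda|x|$, so that $Lv(x)=\lambda\max\{|x|,\sigma\}$. Choose $a=\pm1$ with $ax=|x|$. The next state has modulus $\sigma+(1-\sigma)|x|\ge\sigma$. With either $v$ or $Lv$ as continuation value, this action therefore yields
$$|x|-\alpha\lambda\sigma+\alpha\lambda\big(\sigma+(1-\sigma)|x|\big)=\lambda|x|.$$
The action $-a$ has no larger reward and leads to a state of no larger modulus, so it yields no more. The action $0$ yields less than $v(x)$ with continuation $v$. The same holds with continuation $Lv$ when $|x|\ge\sigma$.

Hence $Tv=v$, and $TLv=v$ at every node. So $V^*=v$ and $\tilde V_*=Lv$.

At $x=0$ with continuation $Lv$, the action $0$ yields $\alpha\lambda\sigma/2>0$, while the other two yield $0$. A $\tilde V_*$-greedy policy therefore stays at $0$ forever. It loses $\alpha\lambda\sigma H/2\ge\alpha\sigma H^2/4$. $\square$

**Proof of Theorem 4.3.**

*Step 1: part (b).* The mesh is $h=1/(\lfloor N^{1/d}\rfloor-1)\le3N^{-1/d}$. Multilinear interpolation is centered, and $\sigma_p\le\sigma_2\le\sqrt d\,h/2$. The iterates on the nodes and the policy (9) use only the data at the nodes. Apply (10) with $\ell=\kappa=1$.

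*Step 2: the upper bound in (a).* Inspecting one state $s$ and always using a maximizer of $R(s,\cdot)$ loses at most $2\sqrt d\,H$. It remains to prove $\mathcal E_N\le C\Lambda H^{1+\chi}N^{-1/d}$.

The classes $\mathcal M(p,d)$ decrease as $p$ increases, while $\chi$ and $\Lambda$ are constant for $p(d-1)\ge2d$. So we may assume $p(d-1)\le2d$, and then $\chi=1/p$. Put $t=C_0^{1/d}\Lambda N^{-1/d}$. If $t>1$, the bound $2\sqrt d\,H$ suffices.

Otherwise inspect the set $S_0$ of Lemma 3.5, which has at most $N$ points. Choose any $M'\in\mathcal M(p,d)$, with the same action set and with data $R',Q'$, that agrees with the answers. Such a model exists because the true model is one.

Regard $M'$ as a perturbed model with $S=X$. Let $U_n=U_{n+1}\in C_b(X)$ be its optimal value function and $f_n$ an optimal selector. Put $\tau=12t$. The triangle inequality through a node, together with (7), gives for all $x,y,a$
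$$|R(x,a)-R'(y,a)|\le|x-y|+\rho(y,y)\le|x-y|+\tau,$$
$$\mathcal W_p\big(Q(\cdot|x,a),Q'(\cdot|y,a)\big)^p\le\rho(x,y)^p\le(1+\eta/2)|x-y|^p+\tau^p.$$

Use the penalty (5) with $\omega(r)=\min\{r,\sqrt d\}$ and $\kappa^p=1+\eta/2$. By Lemma 3.3(b), $\Gamma^\pm(x,a;y,f)\le\tau$ whenever $f(y)=a$. Hence $\delta=\tau$ is an accuracy level.

Let $s(x)$ be a measurable maximizer of the jointly continuous function $U_{n+1}(y)-c(x,y)$ over $y$ in the compact cube. Then $g(x)=f_n(s(x))$ is proximal and depends only on $M'$. Since $1-\alpha\kappa^p\ge\eta/2$, Theorem 4.1(c) and Lemma 3.3(c) bound its loss by
$$2H\tau+2\Psi(0)\le2H\tau+2\tau H(2H)^{1/p}\le6\tau H^{1+1/p}.$$

*Step 3: a reduction for the lower bounds.* Suppose that $M_0,\dots,M_m\in\mathcal M(p,d)$ have a common action set, that $m\ge2N$, and that:

(i) there are disjoint sets $D_1,\dots,D_m$ such that $M_j$ and $M_0$ have the same data at every state outside $D_j$;

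(ii) for every $j\ge1$, the losses of any one policy in $M_0$ and in $M_j$ add up to at least $\Delta$.

We claim that $\mathcal E_N\ge\Delta/4$. Run a procedure on $M_0$. For some $j$, the probability that it inspects a state of $D_j$ is at most $N/m\le1/2$. On the complementary event, the runs on $M_0$ and $M_j$ with the same random seed return the same policy. So the two expected losses add up to at least $\Delta/2$, which proves the claim.

*Step 4: the exponent $1/p$.* The idea is to hide a rare but long jump between the inspected states. Let
$$r=\tfrac1{16}\min\{1,H^{1/p}N^{-1/d}\},\qquad k=\lceil(2N)^{1/d}\rceil\le4N^{1/d}.$$
Divide $[1/2,1]^d$ into $m=k^d\ge 2N$ equal cubes with centers $x_1,\dots,x_m$. The open balls $D_j$ with center $x_j$ and radius $r\eta^{1/p}\le1/(4k)$ are disjoint. Let $\mathbf e$ be the first unit vector.

In $M_0$, the action $0$ leaves the state unchanged and has reward $(r-|x-r\mathbf e|)^+$. An action $i\in\{1,\dots,m\}$ has reward $-\alpha r/2$. It leads to $x_i$ with probability $\alpha$ and to the origin with probability $\eta$.

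The model $M_j$ differs only under action $j$, where the origin is replaced as destination by
$$\big(r-\eta^{-1/p}|x-x_j|\big)^+\mathbf e .$$
Using the same coin at two states gives $\mathcal W_p^p\le\eta\cdot\eta^{-1}|x-y|^p$. So these models belong to $\mathcal M(p,d)$, and (i) holds.

Fix $j$ and a policy $\pi$, and start at $x_j$. Let $q$ be the expected discounted number of nonzero actions in $M_0$. In that model the state stays in $\{0,x_1,\dots,x_m\}$, where action $0$ earns nothing. So the loss in $M_0$ is at least $\alpha rq/2\ge rq/4$.

In $M_j$, use action $j$ until $r\mathbf e$ is reached, and action $0$ afterwards. The value $v$ of this policy satisfies $v=-\alpha r/2+\alpha(\alpha v+\eta rH)$. Hence
$$v=\frac{\alpha r}{2(1-\alpha^2)}\ge\frac{rH}6 .$$

Now run $\pi$ in both models with the same randomness. The runs agree before the first time $\nu$ at which the run in $M_j$ is at $r\mathbf e$. Reaching that point requires a nonzero action followed by a coin outcome of probability $\eta$, so $E\alpha^\nu\le\eta q$. Rewards are nonpositive before $\nu$ and never exceed $r$. Therefore $\pi$ earns at most $rH\,E\alpha^\nu\le rq$ in $M_j$.

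The two losses add up to at least $rq/4+(v-rq)^+\ge v/4$. Thus (ii) holds with $\Delta=rH/24$.

*Step 5: the exponent $(d-1)/(2d)$.* Let $d\ge2$. This time we hide a small drift in a long thin tube. Put
$$r=\tfrac1{16}\min\{1,H^{(d-1)/(2d)}N^{-1/d}\}.$$
Write $x=(u,z)\in[0,1]\times[0,1]^{d-1}$, and let $\varphi(u)=\operatorname{dist}(u,4r\mathbb Z)\in[0,2r]$.

Pack $X$ with boxes of the form $[u_j,u_j+4r]\times(\text{a cube of side }2r\sqrt\eta\text{ with center }z_j)$, where $u_j\in4r\mathbb Z$. Their number $m$ satisfies
$$m\ge(8r)^{-1}(4r\sqrt\eta)^{-(d-1)}\ge2N.$$
Define
$$\psi_j(u,z):=\frac\eta2\Big(r-|u-u_j-r|-\frac{|z-z_j|}{\sqrt\eta}\Big)^+,\qquad D_j:=\{\psi_j>0\},\qquad x_j:=(u_j+r,z_j).$$
Each $D_j$ lies in the interior of its box, so these sets are disjoint. Also put
$$G_0=\frac{rH}{1+\alpha},\qquad G_1=\frac{rH}{1+\alpha/2},\qquad P=\frac{\alpha(G_0+G_1)}2,\qquad\Delta=\frac{\alpha(G_1-G_0)}2\ge\frac{\alpha^2rH}{12}\ge\frac{rH}{48}.$$

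There are $2m$ actions. In $M_0$, the action $i$ has reward $\varphi(u)$ and leads to $(u_i+\alpha\varphi(u),z_i)$. The action $i'$ has reward $-P$ and leads to $x_i$. The model $M_j$ differs only under action $j$, which now leads to
$$\big(u_j+\alpha\varphi(u)+\psi_j(u,z),\ z_j\big).$$
This point is in $X$ because $\alpha\varphi+\psi_j\le2r$. Its first coordinate is $(1-\eta/2)$-Lipschitz in $u$ and $(\sqrt\eta/2)$-Lipschitz in $z$. Since $(1-\eta/2)^2+\eta/4\le1$, the map is non-expansive. So these deterministic models lie in $\mathcal M(p,d)$ for every $p$, and (i) holds.

In $M_0$, the function $\varphi(u)/(1-\alpha^2)$ solves the optimality equation. Indeed, unprimed actions give equality, and primed actions give $-P+\alpha G_0=-\Delta<0$. In particular, the optimal value at the origin is $0$.

In $M_j$, action $j$ maps $(u_j+y,z_j)$ to $(u_j+(1-\eta/2)y,z_j)$ for $0\le y\le r$. Repeating it from $x_j$ earns $r/(1-\alpha(1-\eta/2))=G_1$. So the optimal value $v$ of $M_j$ at the origin satisfies $v\ge-P+\alpha G_1=\Delta$.

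Start any policy at the origin, and let $\nu$ be the first time it uses a primed action. Up to that time the state stays in $\{\varphi=0\}$, where the models agree and unprimed actions earn nothing. Hence $\beta=E\alpha^\nu$ is the same in both models.

The effect of a primed action does not depend on the current state. A primed action followed by any continuation therefore yields at most $-\Delta$ in $M_0$ and at most $v$ in $M_j$. So the losses are at least $\beta\Delta$ and $(1-\beta)v\ge(1-\beta)\Delta$, respectively. This is (ii).

Steps 3–5 give the lower bound in (a), since $4\cdot48\cdot16=3072$.

*Step 6: part (c).* Use the construction of Step 5 with a single box, taking $r=h/(2\sqrt\eta)\le1/4$, $u_1=0$ and $z_1=(h/2,\dots,h/2)$. The verification of (i) and (ii) is unchanged. The set $D_1\subset\{|z-z_1|<h/2\}$ contains no node, so the procedure cannot distinguish $M_0$ from $M_1$. Its expected loss in one of them is at least $\Delta/2\ge hH^{3/2}/192$. $\square$

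## 5. An inventory system with finite capacity

Consider the system of [20, Section 5]:
$$x_{t+1}=(x_t+a_t-w_t)^+,\qquad X=[0,\theta],\qquad A(x)=[0,\theta-x].$$
The demands are i.i.d., nonnegative and integrable, with an otherwise arbitrary law. The reward is
$$R(x,a)=-k(a)-G(x+a),\qquad G(z)=c_hz+c_sE(w_0-z)^+.$$
Here $c_h,c_s>0$ are the unit holding and shortage costs, and the ordering cost $k$ is any continuous nondecreasing function. Assumption 1(W) holds, and $G$ is Lipschitz with constant $\ell=\max\{c_h,|c_s-c_h|\}$.

For $(y,a)\in\mathbb K$, take $b_{y,a}(x)=\min\{a,\theta-x\}$. Then $b_{y,a}(x)\le a$ and
$$|x+b_{y,a}(x)-(y+a)|=|\min\{x+a,\theta\}-\min\{y+a,\theta\}|\le|x-y|.$$
Coupling through a common demand verifies Assumption 2 with $p=2$, $\kappa=1$ and $\omega(r)=\ell\min\{r,\theta\}$.

**Bounds for the proximal policy.** Linear interpolation with mesh $\Delta s$ is centered and has $\sigma_2=\Delta s/2$. By (10), the policy (9) satisfies
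$$\|V^*-V_g\|_\infty\le H\varepsilon_n+\ell\,\Delta s\,H^{3/2}.\tag{14}$$
In [20], the bound obtained from $\hat M$ does not decrease with the mesh. The bound obtained from $\tilde M$ needs a Lipschitz demand density and uses the base-stock form of the policies. Neither is needed for (14).

**Numerical values of the bounds.** The example in [20] has $k(a)=1.5a$, $c_h=0.5$, $c_s=3$, $\theta=20$, $\alpha=0.6$ and $N$ equal subintervals. Table 1 compares the terms that remain once the stopping error is removed.

*Table 1. Approximation terms in the performance bounds.*

| $N$ | 1000 | 2000 | 5000 | 10000 |
|---|---|---|---|---|
| [20, Table 1] | 33.55 | 16.77 | 6.71 | 3.35 |
| Bound (14) | 0.198 | 0.099 | 0.040 | 0.020 |

At this short horizon most of the gain comes from replacing total variation by a transport cost. Passing from $p=1$ to $p=2$ contributes the factor $\sqrt H$, which is about $1.6$ here and $10$ when $\alpha=0.99$.

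## 6. Concluding remarks

For non-expansive systems, the errors of a centered averager accumulate like those of a martingale. A proximal policy keeps this advantage, while the greedy policy can lose it. For $p\le2$, the resulting algorithm has the optimal dependence on both the horizon and the number of nodes.

Theorem 4.3 has three limitations. For $p>2$, its upper bound counts inspected states only, and we make no claim about the cost of fitting and solving $M'$. For $p\ge2d/(d-1)$, a factor $(\log H)^{2/d}$ separates the two bounds. Finally, the lower bounds in part (a) use a number of actions that grows with $N$, so they do not settle the case of a fixed action set.

## References

[1] Yu. Averboukh, Approximate solutions of continuous-time stochastic games, *SIAM J. Control Optim.*, 54 (2016), 2629–2649.

[2] B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, 36 (1965), 299–303.

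[3] D. Belomestny, The cost of solving a discounted Bellman equation at one state, arXiv:2612.24076.

[4] B. Bozkurt, A. Mahajan, A. Nayyar and Y. Ouyang, Model approximation in MDPs with unbounded per-step cost, arXiv preprint, 2024.

[5] C.-S. Chow and J. N. Tsitsiklis, The complexity of dynamic programming, *J. Complexity*, 5 (1989), 466–488.

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, *IEEE Trans. Automat. Control*, 42 (1997), 1394–1407.

[7] M. G. Crandall and P.-L. Lions, Two approximations of solutions of Hamilton–Jacobi equations, *Math. Comp.*, 43 (1984), 1–19.

[8] N. Ferns, P. Panangaden and D. Precup, Bisimulation metrics for continuous Markov decision processes, *SIAM J. Comput.*, 40 (2011), 1662–1714.

[9] R. L. V. González and M. M. Tidball, On the rates of convergence of fully discrete solutions of Hamilton–Jacobi equations, INRIA research report, 1991.

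[10] G. J. Gordon, Stable function approximation in dynamic programming, *Proc. 12th International Conference on Machine Learning*, 1995, 261–268.

[11] D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.*, 2 (1987), 127–151.

[12] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer, 1989.

[13] A. Javeed and J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632.

[14] A. D. Kara, N. Saldi and S. Yüksel, Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity, *J. Mach. Learn. Res.*, 24 (2023); arXiv:2111.06781.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[16] S. Lobel and R. Parr, An optimal tightness bound for the simulation lemma, *Reinforcement Learning Conference*, 2024.

[17] J. Pazis and R. Parr, Sample complexity and performance bounds for non-parametric approximate linear programming, *Proc. AAAI Conference on Artificial Intelligence*, 2013.

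[18] E. A. Philipp, L. S. Aragone and L. A. Parente, Fully discrete schemes for monotone optimal control problems, arXiv:1407.1790.

[19] N. Saldi, S. Yüksel and T. Linder, Asymptotic optimality of finite approximations to Markov decision processes with Borel spaces, arXiv:1503.02244.

[20] Ó. Vega-Amaya and J. López-Borbón, A perturbation approach to a class of discounted approximate value iteration algorithms with Borel spaces, *J. Dyn. Games*, 3 (2016), 261–278.

[21] Ó. Vega-Amaya and J. López-Borbón, A perturbation approach to approximate value iteration for average cost Markov decision processes with Borel spaces and bounded costs, *Kybernetika*, 55 (2019), 81–113.

[22] A. B. Z. Zhang and I. Gurvich, A low-rank approximation for MDPs via moment coupling, arXiv:2009.08966.

[23] Y. Zhou, Y. Song and S. Yüksel, Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs, arXiv:2410.14116.
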